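# Simulating exponential dynamic boosting: one model for prescribed linear learners, PSPACE-hardness for greedy ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential dynamic boosting removes the bias of pointwise gradient estimates by training about $n^I/I!$ models for $I$ iterations on $n$ examples. We study how much of this cost can be avoided under squared loss.

For linear base learners fixed in advance, one model with random complex weights on the examples reproduces all these models in expectation. Its gradient estimates and output are exactly unbiased whenever $n\ge I$. For prescribed $\pm1$-valued trees with step size $\alpha\le1$ and $n\ge CI$, its mean squared distance from population boosting is $O(\alpha I\,\mathbb EY^2/n)$. In the worst case, this rate is optimal when $\alpha I\ge1$, and no unbiased estimator exists when $n<I$. On an explicit problem, every unbiased scheme with real, data-independent weights has error larger by a factor of order $I$.

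If the base learner instead selects a feature greedily, approximating a prediction of exponential dynamic boosting on a worst-case dataset is PSPACE-hard.

## 1 Introduction

Gradient boosting [Friedman, 2001] fits each base learner to the residuals of examples that have already shaped the model. Dorogush et al. [2017] observed that this biases the gradient estimates and proposed two remedies. *Exponential dynamic boosting* excludes examples recursively and is too expensive to run. *Ordered dynamic boosting*, later the basis of CatBoost [Prokhorenkova et al., 2018], trains $n$ base learners per iteration. The authors argued that bias is unavoidable with one base learner per iteration, so their practical algorithms only aim to reduce it.

In this paper, we show that one base learner per iteration suffices when the learners are linear and prescribed. Each residual is multiplied by a complex random number, drawn once before training. The residual itself remains biased, but the product, which is what the learner fits, is exactly unbiased (Sec. 2).

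The main difficulty is the variance, since complex weights destroy the contraction that normally keeps boosting stable. Under a natural normalization, we bound the variance for arbitrary sequences of learners, with a sample size linear in the number of iterations (Sec. 3). We then prove matching lower bounds and show that real weights cannot replace complex ones (Sec. 4). Finally, we show that greedy selection among the same learners makes exponential dynamic boosting PSPACE-complete (Sec. 5). Proofs are in the supplementary materials.

### 1.1 Background on linear base learners

Let $\mathcal D=\{Z_k=(X_k,Y_k)\}_{k=1}^n$ be an i.i.d. sample from $P$, with $\mathbb EY^2<\infty$. We write $\|\cdot\|$ for the $L^2(P)$ norm, $|\cdot|$ for the Euclidean norm, and $(n)_j=n!/(n-j)!$. The letter $C$ denotes absolute constants.

A *prescribed linear base learner* is specified by a bounded map $\phi_t$ from feature vectors to $\mathbb R^{J_t}$, chosen independently of $\mathcal D$. Put $K_t(x,x')=\phi_t(x)\cdot\phi_t(x')$. Given targets $g_k$, the learner returns the average of $K_t(\cdot,X_k)g_k$ over its training examples. The step size $\alpha\in(0,1]$ is included in $\phi_t$. Our variance bounds assume
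$$|\phi_t(x)|^2\le\kappa\ \text{ for all }x,t,\qquad \mathbb E\,\phi_t(X)\phi_t(X)^\top\preceq\mathrm{Id}\ \text{ for all }t.\tag{1}$$
We set $T=\kappa I$.

**Example 1 (sign trees).** Let $s_t$ be any tree with values $\pm1$, and let $\phi_t=\sqrt\alpha\,s_t$. The learner returns $\alpha$ times the least-squares multiple of $s_t$. Condition (1) holds with $\kappa=\alpha$ for every $P$. These families are *convenient* in the sense of Dorogush et al. [2017].

**Example 2 (prescribed leaves).** For disjoint regions $R_j$ and numbers $\rho_j>0$, let $\phi_t=(\sqrt{\alpha/\rho_j}\,\mathbb 1_{R_j})_j$. Condition (1) holds if $\alpha P(R_j)\le\rho_j$ and $\alpha/\rho_j\le\kappa$ for all leaves. When $\rho_j=P(R_j)$, the population update is the usual least-squares tree update.

For a complex measure $\mu$, define $F^0[\mu]=0$ and
$$F^t[\mu]=F^{t-1}[\mu]+\int K_t(\cdot,x)\big(y-F^{t-1}[\mu](x)\big)\,d\mu(x,y).\tag{2}$$
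The *oracle function* is $\widehat F^t=F^t[P]$. Plain boosting uses the empirical distribution $P_n$ in place of $P$. An estimator $F$ is *unbiased* if $\mathbb EF(x)=\widehat F^I(x)$ for every $x$.

### 1.2 Dynamic boosting

Exponential dynamic boosting maintains a model $M_S^t$ for every set $S$ of excluded examples with $|S|\le I-t$. It starts from $M_S^0=0$ and sets $M_S^t=M_S^{t-1}+h_S^t$, where $h_S^t$ is fitted to the residuals
$$Y_k-M^{t-1}_{S\cup\{k\}}(X_k),\qquad k\notin S.\tag{3}$$
The output is $M_\emptyset^I$.

Ordered boosting computes the $k$-th residual from a model of the first $k-1$ examples. Theorem 1 of Dorogush et al. [2017] states that its output is unbiased, but the empty model introduces an error. For $K_t\equiv1$, $Y\equiv1$ and $I=2$, the second-round residuals are $1,0,\dots,0$. The output is therefore $1+1/n$, while the oracle is $1$. We take the exponential algorithm as our benchmark.

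## 2 Removing gradient bias with one model

Give example $k$ a weight $w_k$. By (2), the model is a polynomial in the weights. Label leakage comes from monomials containing $w_k^2$, in which an example has influenced its own residual. We choose weights that give all such monomials mean zero.

Let $u=2e^{\mathrm i\theta}$, where $\theta$ has density $(1+\cos\theta)/(2\pi)$ on $[0,2\pi]$. Then
$$\mathbb Eu=1,\qquad \mathbb Eu^b=0\quad(b\ge2),\qquad \mathbb E(\operatorname{Re}u)^2=2.\tag{4}$$

> **Algorithm 1: Complex-weight boosting**
>
> **input:** $\{(X_k,Y_k)\}_{k=1}^n$, $I$, $K_1,\dots,K_I$
>
> 1. Draw independent copies $u_1,\dots,u_n$ of $u$ and an independent $\Gamma\sim\mathrm{Gamma}(n+1,1)$.
> 2. Set $w_k\leftarrow u_k/\Gamma$ and $F^0\leftarrow0$.
> 3. For $t=1,\dots,I$:
>    - $g_k^t\leftarrow nw_k\big(Y_k-F^{t-1}(X_k)\big)$ for all $k$;
>    - $F^t\leftarrow F^{t-1}+\frac1n\sum_kK_t(\cdot,X_k)\,g_k^t$.
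>
> **return** $\operatorname{Re}F^I$

Every iteration uses every example. For trees, it fits a single tree with two real numbers per leaf.

**Theorem 1.** *For prescribed linear base learners, $I\le n$ and $|S|+t\le I$,*
$$\mathbb E\Big[(n)_{|S|}\Big(\prod_{k\in S}w_k\Big)F^t(x)\ \Big|\ \mathcal D\Big]=M_S^t(x).$$
*Moreover, for all $k$ and $1\le t\le I$,*
$$\mathbb E[g_k^t\mid X_k,Y_k]=Y_k-\widehat F^{t-1}(X_k),\qquad \mathbb EF^t(x)=\widehat F^t(x).$$

Thus every model of the exponential algorithm is a moment of one random model. The gradient estimates are unbiased even after conditioning on the label.

## 3 Theoretical guarantees on variance

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every sequence of prescribed linear base learners.*

*(a) If $P$ satisfies (1) and $n\ge C(I+T)$, then*
$$\mathbb E\|F^I-\widehat F^I\|^2\le \frac{CT}{n}\,\mathbb EY^2.$$

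*(b) Fix any dataset whose empirical distribution satisfies (1). If $T\ge1$ and $n\ge C(I+T^{3/2})$, then for every $x$,*
$$\mathbb E\big[|F^I(x)-M_\emptyset^I(x)|^2\mid\mathcal D\big]\le\frac{CT^{5/2}}n\cdot\frac1n\sum_kY_k^2.$$

For sign trees, part (a) requires only $\mathbb EY^2<\infty$ and $n\ge2CI$. The trees may be arbitrarily correlated and may appear in any order.

Part (b) gives a simulation guarantee on individual datasets. Under its hypotheses and with bounded labels, the average of $O(T/\varepsilon^2)$ runs is within $\varepsilon$ of $M_\emptyset^I(x)$ with probability at least $2/3$.

## 4 Lower bounds

For sign trees, both the sample size and the error in Theorem 2(a) are optimal up to constants.

**Theorem 3.** *Let $\alpha\in(0,1]$. Estimators may be randomized and computationally unbounded.*

*(a) There is a sequence of $I$ sign stumps for which no estimator using $n<I$ examples is unbiased for all $P$.*

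*(b) Consider either sign stumps, with $T=\alpha I$, or trees with $J\ge2$ leaves of probability $\rho_j=1/J$, with $T=\alpha JI$. Suppose $\alpha I\ge1$ and $n\ge T$. There is a sequence of such learners for which every estimator $F$, biased or not, has*
$$\mathbb E\|F-\widehat F^I\|^2\ge\frac{T}{288n}$$
*for some $P$ satisfying (1) and $\mathbb EY^2\le2$.*

Next we show why the weights are complex.

**Definition.** A *real reweighting* is a random real matrix $(W_{tk})$, independent of $\mathcal D$, with $\mathbb E|W_{tk}|^I<\infty$. It produces
$$F^t=F^{t-1}+\sum_kW_{tk}K_t(\cdot,X_k)\big(Y_k-F^{t-1}(X_k)\big).$$
The entries may be negative and arbitrarily dependent. Subsampling, bootstrap weights and sample splitting are special cases.

**Theorem 4.** *Let $n\ge I\ge2$, $X\in\{0,1\}^I$ and $\phi_t(x)=\sqrt{\alpha I}\,x^t$. Suppose a real reweighting is unbiased for all $P$ with $|Y|\le1$ and $P(X^t=1)=1/I$ for every $t$. When $X$ is uniform on the coordinate vectors and $Y$ is an independent uniform sign,*
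$$\mathbb E\|F^I-\widehat F^I\|^2\ge\alpha^2I^2/n.$$
*On this distribution, the output of Algorithm 1 has error exactly $2\alpha^2I/(n-1)$.*

*If this reweighting is also nonnegative, then almost surely it uses each example in at most one iteration. In that case the same lower bound holds for $I$ independent uniform sign features, one stump on each, and an independent uniform sign label.*

## 5 Greedy base learners

We now let the learner choose its structure. Consider binary features, and identify each feature with the set $R$ of examples on which it equals one. Given residuals $r_k$ for $k\notin S$, the candidate for $R$ is the stump with values $0$ and
$$b=\frac1\nu\sum_{k\in R\setminus S}r_k.$$
We allow either of two divisors:

- $\nu=|R\setminus S|$, which gives componentwise least squares;
- $\nu=(n-|S|)|R|/n$, which gives Example 2 with $\alpha=1$ and $\rho=P_n(R)$.

We put $b=0$ if $R\setminus S$ is empty. The *greedy learner* returns the candidate with the largest *gain*, that is, the largest decrease in the sum of squared residuals. Ties go to the first feature.

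**Theorem 5.** *For either divisor, the following problem is PSPACE-complete. Given a dataset with binary features and rational labels, an integer $I\le n$ and a point $x$, decide whether exponential dynamic boosting with the greedy learner gives $M_\emptyset^I(x)>1/2$. Hardness holds even when labels lie in $[-2,2]$ and the prediction is either $0$ or in $[0.9,1.1]$.*

With the second divisor, the hard datasets satisfy the hypotheses of Theorem 2(b) for every fixed sequence of features. The difficulty therefore comes from the greedy choice. Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no polynomial-time algorithm extends the simulation guarantee to this learner.

## 6 Related work

Prokhorenkova et al. [2018] show, in a two-stump example, that reusing a dataset causes bias $\Theta(1/n)$ while independent datasets leave only exponentially small bias. Friedman [2002] proposed subsampling at each iteration. Theorem 4 shows that, for linear learners, data-independent subsampling must become sample splitting to be exactly unbiased. Bühlmann and Yu [2003] developed the operator view of boosting with linear learners.

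With linear learners, exponential dynamic boosting is a sum of U-statistics [Halmos, 1946, Hoeffding, 1948]. Chen et al. [2025] compute U-statistics exactly as combinations of V-statistics. Kong and Valiant [2018] obtain efficient unbiased estimates by restricting to increasing index sequences, and Chang and Kuchibhotla [2026] use random permutations for debiasing terms with product structure. Schäfer [2024] removes the bias of degree-$m$ moment polynomials with $m$ modified bootstrap iterations. Algorithm 1 instead uses a single run of boosting, and its optimal error bound permits the degree $I$ to be proportional to $n$.

Removing bias with imaginary noise goes back to Stefanski [1989] for Gaussian means. Random phases also isolate multilinear terms in the permanent estimator of Gurvits [2005]. Our weights adapt these ideas. Theorem 3 uses Halmos's degree argument and Assouad's method [Tsybakov, 2009]. PSPACE-completeness is known for other learning procedures, such as the $k$-means method [Roughgarden and Wang, 2016].

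## 7 Conclusions

For prescribed linear learners, exact unbiasedness needs only one base learner per iteration. For sign trees, it is compatible with the optimal worst-case sample size and error. Greedy selection makes exponential dynamic boosting PSPACE-hard to simulate on worst-case datasets.

The positive results concern squared loss and distance to the oracle. They do not cover leaves normalized by their sample counts, and they do not claim better prediction than plain boosting.

# Supplementary materials

## Proof of Theorem 1

Write $z_i=(x_i,y_i)$ and define
$$G_j^t(x;z_1,\dots,z_j)=(-1)^{j-1}\!\!\sum_{1\le t_1<\dots<t_j\le t}\!\!K_{t_j}(x,x_j)K_{t_{j-1}}(x_j,x_{j-1})\cdots K_{t_1}(x_2,x_1)\,y_1.$$
Induction on $t$ in (2) and (3) gives
$$F^t[\mu]=\sum_{j=1}^t\int G_j^t\,d\mu^{\otimes j},\qquad M_S^t=\sum_{j=1}^t\frac1{(n-|S|)_j}\sum_{\substack{k_1,\dots,k_j\notin S\\ \text{distinct}}}G_j^t(\cdot\,;Z_{k_1},\dots,Z_{k_j}).$$
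In particular, $M_S^t$ does not depend on the examples in $S$, and its mean is $\widehat F^t$.

Algorithm 1 computes $F^t[\mu]$ for $\mu=\sum_kw_k\delta_{Z_k}$. For $j\le n$, we have $\mathbb E\Gamma^{-j}=1/(n)_j$. By (4), $\mathbb E\,w_{k_1}\cdots w_{k_j}$ is therefore $1/(n)_j$ for distinct indices and zero otherwise. The first identity follows from $(n)_{|S|}/(n)_{|S|+j}=1/(n-|S|)_j$.

Taking $S=\emptyset$ gives $\mathbb EF^t=\widehat F^t$. Taking $S=\{k\}$ and using $\mathbb E\,nw_k=1$ gives
$$\mathbb E[g_k^t\mid\mathcal D]=Y_k-M_{\{k\}}^{t-1}(X_k).$$
Averaging over the other examples completes the proof. ∎

## Proof of Theorem 2

We treat both parts together. In part (b), the dataset is fixed and $P$ denotes $P_n$. Put
$$\Delta=\sum_kw_k\delta_{Z_k}-P,\qquad \hat r^t(z)=y-F^t[P](x).$$
For a random element $V$ of a Hilbert space, let $\|V\|_*$ be the square root of its expected squared norm.

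We expand the error in powers of $\Delta$. The $j$-th term has size about $(T/j)^{j/2}$ because its $j$ perturbations must occur in time order (Lemma 2). Integration against $\Delta^{\otimes j}$ contributes about $(j/n)^{j/2}$ (Lemma 3), so the powers of $j$ cancel.

### Response to a perturbation

For a sequence $\eta=(\eta_t)_{t\le I}$ with $\eta_t\in\mathbb R^{J_t}$, define functions $R^t=R^t[\eta]$ by
$$R^0=0,\qquad R^t=R^{t-1}+\phi_t\cdot(\eta_t-b_t),\qquad b_t=\int\phi_tR^{t-1}\,dP.$$
The map $\eta\mapsto R^t[\eta]$ is linear, and we extend it linearly to complex inputs. Write $|\eta|^2=\sum_t|\eta_t|^2$.

**Lemma 1.** *We have $\|\hat r^t\|\le\|Y\|$ and, for real $\eta$, $\|R^t[\eta]\|\le|\eta|$. If $\eta_s=0$ for $s\le a$, then $R^t=0$ for $t\le a$, and*
$$\sup_x|R^t[\eta](x)|\le2\sqrt{\kappa(t-a)}\,|\eta|\qquad(t\ge a).$$

*Proof.* By (1),
$$\|R^t\|^2\le\|R^{t-1}\|^2+2b_t\cdot(\eta_t-b_t)+|\eta_t-b_t|^2=\|R^{t-1}\|^2+|\eta_t|^2-|b_t|^2.$$
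Summing gives $\|R^t\|\le|\eta|$ and $|b|\le|\eta|$. The pointwise bound follows by applying Cauchy–Schwarz to $R^t(x)=\sum_{a<s\le t}\phi_s(x)\cdot(\eta_s-b_s)$. Finally, $\hat r^t$ obeys the same recursion with zero input and initial value $y$, so its norm does not increase. ∎

Define $D_0^t=\hat r^t$ and, for $j\ge1$,
$$D_j^t(\cdot\,;z_1,\dots,z_j)=-R^t[\eta^{(j)}],\qquad \eta_s^{(j)}=\phi_s(x_j)\,D_{j-1}^{s-1}(z_j;z_1,\dots,z_{j-1}).\tag{5}$$
Here functions of $x$ are also viewed as functions of $z=(x,y)$. Note that $D_j^t=0$ for $j>t$.

Let $r^t(z)=y-F^t(x)$. Subtracting the two instances of (2) gives $r^t=\hat r^t-R^t[\eta]$ with $\eta_s=\int\phi_sr^{s-1}\,d\Delta$. By induction on $t$, we get $r^t=\sum_{j\ge0}\int D_j^t\,d\Delta^{\otimes j}$. Hence
$$F^I-F^I[P]=-\sum_{j=1}^I\int D_j^I\,d\Delta^{\otimes j}.\tag{6}$$

### Repeated examples

Let $Z_1',Z_2',\dots$ be i.i.d. from $P$. A sequence $k_1,\dots,k_j$ has *$q$ repetitions* if it contains $j-q$ distinct values.

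**Lemma 2.** *For $1\le j\le I$ and every sequence with $q$ repetitions,*
$$\|D_j^I(\cdot\,;Z'_{k_1},\dots,Z'_{k_j})\|_*\le C^j(T/j)^{(j+q)/2}\|Y\|.$$
*For the value at a fixed $x$, the same bound holds with an additional factor $2\sqrt T$.*

*Proof.* Let $\ell=\lceil I/j\rceil\le2I/j$. Divide the iterations into intervals $((a-1)\ell,a\ell]$, $a=1,\dots,j$. By linearity, $D_j^I$ is a sum over sequences $(a_1,\dots,a_j)$, where the input $\eta^{(i)}$ in (5) is restricted to interval $a_i$. A response vanishes before its input begins, so only nondecreasing sequences contribute. There are at most $4^j$ of them.

Fix one such sequence and put $E_i=\mathbb E|\eta^{(i)}|^2$. Lemma 1 gives $E_1\le\kappa\ell\|Y\|^2$. For $i\ge2$ there are two cases.

- If $k_i$ is new, then $Z'_{k_i}$ is independent of $\eta^{(i-1)}$. The $L^2$ bound in Lemma 1 gives $E_i\le\kappa\ell\,E_{i-1}$.
- If $k_i$ has appeared before, the pointwise bound gives
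$$E_i\le\kappa\ell\cdot4\kappa\ell\,(a_i-a_{i-1}+1)\,E_{i-1}\le4(\kappa\ell)^2\,2^{a_i-a_{i-1}}E_{i-1}.$$

The differences $a_i-a_{i-1}$ sum to less than $j$. Thus $E_j\le8^j(\kappa\ell)^{j+q}\|Y\|^2$. Now apply either bound of Lemma 1 to $R^I[\eta^{(j)}]$, use $\kappa\ell\le2T/j$ and $q\le j$, and sum over the sequences. ∎

### Integration against the weights

**Lemma 3.** *Let $n\ge8j$ and $1\le\beta\le\sqrt{n/j}$. Suppose a Hilbert-valued function $D$ satisfies $\|D(Z'_{k_1},\dots,Z'_{k_j})\|_*\le A\beta^q$ for every sequence with $q$ repetitions. Then*
$$\Big\|\int D\,d\Delta^{\otimes j}\Big\|_*\le\begin{cases}A\,(Cj/n)^{j/2}&\text{in part (a)},\\ A\,(C\beta j/n)^{j/2}&\text{in part (b)}.\end{cases}$$

*Proof.* Put $\xi_k=u_k\delta_{Z_k}-P$ in part (a), and $\xi_k=(u_k-1)\delta_{Z_k}$ in part (b). In both cases the $\xi_k$ are independent with mean zero, and
$$\Delta=\gamma\,\Xi+(\gamma-1)P,\qquad \Xi=\frac1n\sum_k\xi_k,\qquad\gamma=\frac n\Gamma.$$
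Expand $\Delta^{\otimes j}$ into $2^j$ terms, and consider one with $a$ factors $\Xi$.

*The scalar factor.* The coefficient of this term is $\gamma^j(1-\Gamma/n)^{j-a}$, which is independent of $\Xi$. We have $\mathbb E\gamma^{4j}=n^{4j}/(n)_{4j}\le2^{4j}$. The standard gamma moment bound [Boucheron et al., 2013, Sec. 2.4] gives
$$(\mathbb E|\Gamma-n-1|^{4j})^{1/(4j)}\le C(\sqrt{jn}+j).$$
By Cauchy–Schwarz, the coefficient has norm at most $C^j(j/n)^{(j-a)/2}$.

Let $D'$ be $D$ with the other $j-a$ arguments integrated against $P$. By Jensen's inequality, $D'$ satisfies the same hypothesis as $D$. It remains to bound $\|\int D'\,d\Xi^{\otimes a}\|_*$ by $C^jA(j/n)^{a/2}$, with an additional factor $\beta^{j/2}$ in part (b).

*Grouping the terms.* Expand $\Xi^{\otimes a}$ and partition the $a$ positions into blocks according to equality of their indices. For each block $B$, split $\xi_k^{\otimes B}$ into its mean and its centered part.

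Fix a partition and one of these two choices for each block. Suppose there are $v$ centered blocks of total size $v+q$, and $l$ mean blocks of total size $l+p$. Then $a=v+q+l+p$. Singleton blocks have mean zero, so we may assume $p\ge l$.

Let $V$ be the resulting sum over distinct block indices, without the factor $n^{-a}$. Two summands are orthogonal unless their centered blocks use the same set of indices.

*Part (a).* For a block of size $b$, (4) gives
$$\mathbb E\,\xi_k^{\otimes b}=(-1)^{b-1}(b-1)P^{\otimes b}.$$
Thus mean blocks create no repeated arguments. Their indices and coefficients contribute a factor of at most $2^jn^l$.

Centering in independent variables is an orthogonal projection, so it can be dropped when bounding one summand. Expanding each remaining $\xi_k=u_k\delta_{Z_k}-P$ then bounds that summand by $3^jA\beta^q$. There are at most $n^v$ tuples of centered indices, each sharing its index set with $v!$ tuples. Therefore
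$$\|V\|_*\le C^jA\,n^l(nj)^{v/2}\beta^q.$$

*Part (b).* Now $\xi_k^{\otimes b}=(u_k-1)^b\delta_{Z_k}^{\otimes b}$, with $|u_k-1|\le3$. Use orthogonality, and apply Cauchy–Schwarz to the $v!$ orderings of the centered indices and the at most $n^l$ choices of mean indices. This gives
$$\|V\|_*^2\le C^jv!\,n^l\sum\|D'\|^2,$$
where the sum is over the block indices. Dropping their distinctness bounds this sum by $n^{v+l}A^2\beta^{2(q+p)}$, because $P=P_n$. Hence
$$\|V\|_*\le C^jA\,n^l(nj)^{v/2}\beta^{q+p}.$$

*Counting.* A partition is determined by the least element of each block and the assignment of the other $p+q$ elements. Thus fixed values of $(v,q,l,p)$ allow at most $4^jj^{p+q}$ partitions with choices. After multiplication by $n^{-a}$, their total contribution in part (a) is at most
$$C^jA\,(j/n)^{a/2}\big(\beta\sqrt{j/n}\big)^q(j/n)^{(p-l)/2}\le C^jA\,(j/n)^{a/2}.$$
In part (b), it is at most
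$$C^jA\,(j/n)^{a/2}\big(\beta\sqrt{j/n}\big)^{q+p-l}\beta^l\le C^jA\,(j/n)^{a/2}\beta^{j/2}.$$
There are at most $(j+1)^3\le8^j$ quadruples $(v,q,l,p)$. ∎

### Completing the proof

Take $\beta=\max(1,\sqrt{T/j})$. The sample size assumptions ensure that Lemma 3 applies for every $j\le I$.

In part (a), Lemma 2 permits $A=(CT/j)^{j/2}\|Y\|$. Equation (6) gives
$$\|F^I-\widehat F^I\|_*\le\|Y\|\sum_{j\ge1}(CT/n)^{j/2}.$$
In part (b), use the pointwise form of Lemma 2 and $\beta\le\sqrt T$:
$$\|F^I(x)-F^I[P_n](x)\|_*\le2\sqrt T\,\|Y\|\sum_{j\ge1}(CT^{3/2}/n)^{j/2}.$$
For a sufficiently large constant in the theorem, each series is at most twice its first term. This proves (a). It also proves (b), because $M_\emptyset^I(x)$ is the mean of $F^I(x)$ given $\mathcal D$, and the mean minimizes the expected squared distance. ∎

## Proof of Theorem 3

**(a)** Let $X^1,X^2$ be uniform signs with correlation $\omega\in(-1,1)$, and let $Y=X^2$. Use $s_t=x^1$ for odd $t$ and $s_t=x^2$ for even $t$. Then $\widehat F^I=\sum_tc_ts_t$, where
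$$c_1=\alpha\omega,\qquad c_t=\alpha\Big(\mathbb E[Ys_t]-\sum_{i<t}c_i\,\mathbb E[s_is_t]\Big).$$
Since $\mathbb E[s_{t-1}s_t]=\omega$, induction shows that $c_t$ has degree exactly $t$ in $\omega$. Thus $\widehat F^I(1,1)$ has degree $I$.

The probability of each possible example is affine in $\omega$. The mean of any estimator based on $n$ examples therefore has degree at most $n$, so unbiasedness forces $n\ge I$.

**(b)** Take $d=\lfloor\alpha I\rfloor$ independent uniform features and use them cyclically, one per iteration. In the first case they are signs. In the second, each takes $J$ values, which form the leaves. Every feature is used at least $\lfloor1/\alpha\rfloor\ge1/(2\alpha)$ times.

For each feature, choose an orthonormal basis of its mean-zero functions. Together these give $\psi_1,\dots,\psi_N$ with $T/4\le N\le T$. Let
$$Y=\sum_a\theta_a\psi_a(X)+\varepsilon,\qquad \theta_a=\pm\frac1{2\sqrt n},$$
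where $\varepsilon$ is independent standard Gaussian noise. Then $\mathbb EY^2\le2$. Moreover, $\widehat F^I=\sum_a\lambda_a\theta_a\psi_a$, where $\lambda_a\ge1-e^{-1/2}>1/3$ does not depend on $\theta$.

Changing one sign gives sample distributions with Kullback–Leibler divergence $1/2$. By Pinsker's inequality, the minimum of their densities integrates to at least $1/2$. Since $(f-c)^2+(f+c)^2\ge2c^2$, any estimate of $\lambda_a\theta_a$ has squared error at least $\lambda_a^2/(8n)$ on average over the signs. Bessel's inequality then gives average risk at least $N/(72n)\ge T/(288n)$. ∎

## Proof of Theorem 4

Write $F^I(x)=\sum_tc_tx^t$. Evaluating at the coordinate vectors shows that each $c_t$ must be unbiased. Taking the events $\{X^t=1\}$ disjoint and $Y=1$ gives $\mathbb E\sum_kW_{tk}=1$ for every $t$.

Fix $s<t$. Keep these events disjoint, except that events $s$ and $t$ overlap with probability $1/(2I)$. Then
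$$c_t=\alpha I\sum_kW_{tk}X_k^tY_k-\alpha^2I^2\sum_{k,l}W_{tk}W_{sl}X_k^tX_k^sX_l^sY_l.$$
Put $d=\mathbb E\sum_kW_{tk}W_{sk}$ and $o=\mathbb E\sum_{k\ne l}W_{tk}W_{sl}$. Comparing $\mathbb Ec_t$ with the oracle coefficient yields
$$d\,\mathbb E[X^sX^tY]+\frac{o-1}{2I}\,\mathbb E[X^sY]=0.$$
The choice $Y=X^s(1-X^t)$ gives $o=1$. The choice $Y=1$ then gives $d=0$.

The rows of $W$ are thus orthogonal for the inner product $\mathbb E\sum_kU_kV_k$. By Cauchy–Schwarz,
$$I^2=\Big(\mathbb E\sum_{k}\sum_tW_{tk}\Big)^2\le n\,\mathbb E\sum_k\Big(\sum_tW_{tk}\Big)^2=n\,\mathbb E\sum_{t,k}W_{tk}^2.\tag{7}$$

Under the distribution in the theorem, $\widehat F^I=0$ and $c_t=\alpha I\sum_kW_{tk}X_k^tY_k$. The error is $\alpha^2\,\mathbb E\sum_{t,k}W_{tk}^2$, so (7) proves the lower bound. For Algorithm 1, the same error formula holds with $W_{tk}=\operatorname{Re}w_k$, and $\mathbb E(\operatorname{Re}w_k)^2=2/(n(n-1))$.

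If $W\ge0$, then $d=0$ forces $W_{sk}W_{tk}=0$ almost surely. For independent sign features, the $t$-th feature column is independent of all preceding residuals. Hence
$$\mathbb E[c_t^2\mid W]=\alpha^2\sum_kW_{tk}^2\,\mathbb E\big[(Y_k-F^{t-1}(X_k))^2\mid W\big].$$
Whenever $W_{tk}\ne0$, the label $Y_k$ has not been used before, so the last expectation is at least one. Summing over $t$ and applying (7) finishes the proof. ∎

## Proof of Theorem 5

**Membership.** Evaluate (3) depth first. The recursion has depth $I$. If $Q$ is a common denominator of the labels, all predictions at level $t$ have denominator dividing $Q(n!)^{2t}$ and magnitude at most $(n+1)^t\max_k|Y_k|$. Polynomial space therefore suffices.

**Construction.** Evaluating quantified 3-CNF formulas is PSPACE-complete [Stockmeyer, 1976]. By negation, so is evaluating
$$\mathsf Q_Iv_I\cdots\mathsf Q_4v_4\ \Psi(v_4,\dots,v_I),\qquad I\ge4,$$
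where $\Psi$ is a disjunction of terms, each a conjunction of at most three literals. The excluded set $S$ will encode an assignment.

Fix a sufficiently small absolute constant $\delta$ with $1/\delta$ an integer, and put $g=I/\delta$. Constants in $O(\cdot)$ are absolute and independent of $\delta$. Let $y_t=(-1)^{I-t}$ for $t\ge2$, and $y_1=(-1)^{I-1}/10$. The dataset consists of:

- sets $L_t$ of two examples for $4\le t\le I$, representing the literals $v_t$ and $\neg v_t$, with label zero;
- singletons $L_2,L_3$, with label zero;
- sets $G_t$ of $(2I-t)g/y_t^2$ examples with label $y_t$, for $1\le t\le I$, which we call *anchors*;
- one example $o_t$ for each $t$, with a label $\tau_t\in[-2,2]$ chosen below.

Set $L_{I+1}=\emptyset$. The features form $I$ groups. Group $t$ contains $B_t=G_t\cup\{o_t\}$ and the following *$A$-features*:
$$A_{1,E}=G_1\cup L_2\cup E\ \text{ for each term }E\text{ of }\Psi,\qquad A_t=G_t\cup L_t\cup L_{t+1}\ \text{ for }t\ge2.$$
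The test point $x$ has feature $A_I$ equal to one and all others zero. Each feature contains at most four non-anchors, and each non-anchor occurs in at most three groups.

Suppose a feature of group $t$ is fitted outside $S$, where $|S|\le I$. Assume its $N=|G_t\setminus S|$ anchors have residual $y_t$, and its other remaining members have $|r_k|\le8$. Then
$$b=y_t+O(I/N),\qquad \text{gain}=Ny_t^2+\sum_{\text{non-anchors }k}(2y_tr_k-y_t^2)+O(\delta).\tag{8}$$
For the first divisor, this follows by expanding $(\sum_{R\setminus S}r_k)^2/|R\setminus S|$. The second divisor differs by at most $I$. It changes $b$ by $O(I/N)$ and the gain by $O(I^2/N)$, which is $O(\delta)$ because $N\ge Ig/2$.

**Step 1: every $h_S^t$ uses group $t$, with coefficient $y_t+O(I/|G_t|)$.** We use induction on $t$, for all $S$ with $|S|\le I-t$.

Earlier coefficients have magnitude at most two, so all non-anchor residuals have magnitude at most eight. For $s<t$, the anchors in $G_s$ have residuals $O(I/|G_s|)$. A gain is at most the sum of squared residuals within the feature, so every feature of group $s$ has gain $O(1)$.

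For $s\ge t$, the anchors in $G_s$ still have residual $y_s$. By (8), the gains in that group are $(2I-s)g+O(I)$. Since $g=I/\delta$, group $t$ wins, and (8) gives its coefficient.

**Step 2: the choices evaluate the formula.** Call $S$ *$t$-regular* if it consists of exactly one example from each $L_s$ with $t<s\le I$. Its literal examples assign values to the outer variables. Let $f_t(S)\in\{0,1\}$ be the truth value of the remaining quantified formula. We show that, for $t$-regular $S$, the learner $h_S^t$ uses an $A$-feature exactly when $f_t(S)=1$.

For $t=1$, choose $\tau_1=y_1/4$. Apart from a common term and $O(\delta)$, the gain of $A_{1,E}$ is $-y_1^2|E\setminus S|$, and that of $B_1$ is $-y_1^2/2$. An $A$-feature wins exactly when some term satisfies $E\subseteq S$, as required.

For $t\ge2$, let $e_t=|(L_t\cup L_{t+1})\setminus S|$. For $t$-regular $S$, this number depends only on $t$ and is at most three. Let $\sigma$ be the sum of the residuals of these examples. Set
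$$\tau_t=y_t\Big(\theta_t+\frac{1-e_t}2\Big),\qquad \theta_t=\begin{cases}1/20,&t=2,\\ 3/2,&t\ge4\text{ and }\mathsf Q_t=\forall,\\ 1/2,&\text{otherwise.}\end{cases}$$
By (8),
$$\text{gain}(A_t)-\text{gain}(B_t)=2(y_t\sigma-\theta_t)+O(\delta).\tag{9}$$

For $k\in L_t$, the set $S\cup\{k\}$ is $(t-1)$-regular. By induction, iteration $t-1$ contributes $|y_{t-1}|f_{t-1}(S\cup\{k\})+O(\delta)$ to $y_tr_k$. The only other contributions to $\sigma$ come from iteration 1 on literal examples, and each has magnitude at most $1/10+O(\delta)$.

When $t=2$, no literal example is involved, so $y_2\sigma=f_1(S\cup L_2)/10+O(\delta)$. When $t\ge3$,
$$\Big|y_t\sigma-\sum_{k\in L_t}f_{t-1}(S\cup\{k\})\Big|\le\frac3{10}+O(\delta).$$
For small $\delta$, (9) therefore copies the truth value at $t=2,3$ and evaluates $\mathsf Q_t$ at $t\ge4$.

**Conclusion.** The empty set is $I$-regular, and only $A_I$ affects the test point. Hence $M_\emptyset^I(x)=1+O(\delta)$ if the formula is true, and $M_\emptyset^I(x)=0$ otherwise. The dataset has $n=\Theta(I^3/\delta)$ examples and is constructed in polynomial time.

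Finally, with the second divisor, every fixed sequence of features satisfies (1) for $P_n$, with $\kappa=n/\min_R|R|=O(I)$. Thus $1\le T=O(I^2)$, and $n\ge C(I+T^{3/2})$ for small $\delta$, as stated in Sec. 5. ∎
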